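# BETWEEN ONE ARM AND A LOTTERY: SHORTLISTS AND SPARSE LOTTERIES IN DUELING BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without transitivity, finding one of $K$ arms that no opponent beats by $\varepsilon$ or more can take order $K^2$ comparisons, even when such an arm is known to exist. An unrestricted lottery with this guarantee takes nearly linearly many. We determine the rates between these extremes.

First, suppose that an $\varepsilon$-approximate Condorcet winner exists, with gaps $\Delta_k$. We ask for a list of $s$ arms of which each opponent beats fewer than $r$ by $\varepsilon$ or more. Let $H_r$ be the $\ell_r$ norm of the costs $(\Delta_k+\varepsilon)^{-2}$. Without knowing the gaps, our algorithm uses $H_1+\sum_k\min\{(\Delta_k)_+^{-2},H_r\}$ comparisons, up to logarithms and a polynomial in $s$. A lower bound matches this expression up to logarithms for every profile of non-negative gaps of which at least $4r$ are at most $\varepsilon$. Each tie therefore costs $H_r$ instead of $H_1$. In particular, when some arm loses to nobody, returning two arms instead of one lowers the worst-case rate from $K^2/\varepsilon^2$ to $K^{3/2}/\varepsilon^2$.

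Second, suppose only that a von Neumann winner is supported on $m$ arms. For fixed $m$, $t$ and $\varepsilon\le\frac14$, finding an $\varepsilon$-approximate one on $tm$ arms takes $\tilde\Theta(K^{1+1/\lceil2\varepsilon t\rceil})$ comparisons. For fixed $m$ and $\varepsilon$, a nearly linear cost is possible exactly when $t=\Omega(\ln K/\ln\ln K)$.

## 1 INTRODUCTION

Systems such as rankers and language models are often selected by pairwise votes. In the *dueling bandit* model (Yue et al., 2012), a learner repeatedly chooses two of $K$ arms and sees arm $a$ beat arm $k$ with an unknown probability $\frac12+\Delta(a,k)$. The usual goal is a Condorcet winner, which beats all other arms. Since the leading arms may be almost tied, one often settles for an *$\varepsilon$-Condorcet winner*: an arm $w$ with $\Delta(w,k)>-\varepsilon$ for all $k$.

Anonymous (2026) showed that ties make this problem expensive. Checking one candidate costs a sum $H$ of inverse squared gaps. With $N$ arms near-tied with the winner, their algorithm pays about $(1+N)H$, and a multiplicative dependence on $N$ is unavoidable. Each near-tied arm may have a single hidden opponent that beats it, which they call a needle.

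**Objective.** The barrier concerns a learner who must commit to one arm. A learner who keeps two arms needs only that their needles differ, and a learner who randomises can dilute the needles. We ask how many comparisons are necessary and sufficient when the answer may use a few arms and must still withstand *every* opponent.

**What is known.** For a strict Condorcet winner, Maiti et al. (2024) and Saad et al. (2026) attain the sum of inverse squared gaps up to logarithms. That sum is infinite in the presence of a tie. Approximate identification has linear cost under strong transitivity assumptions (Falahatgar et al., 2017) and quadratic cost without them (Falahatgar et al., 2018; Anonymous, 2026). The quantile winners of Anonymous (2026) avoid the quadratic cost by ignoring a fraction of the opponents.

At the other extreme, a lottery that no arm beats, called a *von Neumann winner*, always exists. It can be approximated with $\tilde O(K/\varepsilon^2)$ comparisons (Grigoriadis & Khachiyan, 1995; Dudík et al., 2015) and thinned to $O(\varepsilon^{-2}\ln K)$ arms (Althöfer, 1994; Lipton & Young, 1994). Charikar et al. (2025) study the existence of small approximately dominating sets in elections. We know of no earlier tight rate for arbitrary preferences between the two extremes.

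The closest trade-offs concern set cover. With $M$ sets and $n$ elements, a multi-pass streaming $a$-approximation takes space about $Mn^{1/a}$ (Assadi, 2017). In a query model, and for small optimal covers, Indyk et al. (2018) place the exponent of $n$ between $1/(2a)$ and $1/(a-1)$. Exponents of the form $1/r$ are thus familiar. The new points here are the dependence on unknown and unequal gaps, and the exact exponent for lotteries.

**Contributions.**

- **Shortlists** (Sec. 3.1). Given that an $\varepsilon$-Condorcet winner exists, we find $s$ arms of which each opponent beats fewer than $r$ by $\varepsilon$ or more. For fixed $s$ the cost is $\tilde O(H_1+NH_r)$, where $H_r$ is the $\ell_r$ norm of the winner's certification costs (Thm. 3.3). The algorithm estimates the $r$-th moment of each candidate's costs, using other candidates to decide where to look.
- **A lower bound for each profile** (Sec. 3.2). For fixed $s$, the bound of Thm. 3.3 is optimal up to logarithms for every profile of non-negative gaps with at least $4r$ near-ties (Thm. 3.4). The worst such profile costs $\tilde\Theta(K^{1+1/r}/\varepsilon^2)$.
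- **Sparse lotteries** (Sec. 4). Suppose that a von Neumann winner uses $m$ arms and the answer may use $tm$. For fixed $m,t$ and accuracy $\varepsilon\le\frac14$, the optimal exponent of $K$ is $1+1/\lceil2\varepsilon t\rceil$ (Cor. 4.3). No Condorcet winner is needed.

Sec. 2 presents two tools used throughout. Complete proofs are in the appendix.

## 2 SETTING AND TWO ELEMENTARY TOOLS

**Setting.** An instance is a skew-symmetric matrix $\Delta\in[-\frac12,\frac12]^{K\times K}$ with $K\ge2$, and comparisons are independent. Fix $\varepsilon\in(0,\frac14]$. We say that $k$ *defeats* $a$ if $\Delta(a,k)\le-\varepsilon$, so an $\varepsilon$-Condorcet winner is an undefeated arm. A *weak Condorcet winner* satisfies $\Delta(w,k)\ge0$ for all $k$.

An algorithm is *$\delta$-correct* on a class of instances if, on each of them, it stops with a valid answer with probability at least $1-\delta$. Its number of comparisons is $\tau$. Upper bounds assume $\delta\le e^{-8}$. Lower bounds hold already for $\delta=\frac18$.

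### 2.1 THE PRICE OF A CELL

The first tool turns the noisy matrix into a fixed table whose entries have different reading costs. For $j\ge0$ let
$$\lambda_j:=\ln\frac{4K^2(j+1)(j+2)}{\delta}.$$
Give each ordered pair $a\ne k$ its own sequence of comparisons, drawn on demand and stored. Let $\hat\Delta_j(a,k)$ be the empirical gap of its first $\lceil2\lambda_j4^j\rceil$ comparisons. The *price* of the cell is
$$\pi(a,k):=\min\{4^j:\ \hat\Delta_j(a,k)>-\varepsilon+2^{-j-1}\},$$
with $\min\emptyset=\infty$. Set $\pi(a,a):=1$.

**Lemma 2.1 (Prices).** *With probability at least $1-\delta/2$, the following hold for all $a,k$:*

*(i) if $\pi(a,k)<\infty$, then $k$ does not defeat $a$;*

*(ii) if $\Delta(a,k)>-\varepsilon$, then $\pi(a,k)\le4(\Delta(a,k)+\varepsilon)^{-2}$.*

For a cap $B>1$, define the *load* of a cell as
$$x(a,k):=\min\{1,\pi(a,k)/B\}\in(0,1].$$
To *read* the load, try the levels $j$ with $4^j<B$ in increasing order. If $\lambda\ge\lambda_j$ for all these levels, then
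$$\text{reading }x(a,k)\text{ takes at most }3\lambda B\,x(a,k)\text{ comparisons.}\tag{1}$$

### 2.2 HIDING A GROUP OF ARMS

Both lower bounds plant a good group of arms among many similar groups. We use the following form of this standard argument.

**Lemma 2.2 (Hiding).** *Let $G_1,\dots,G_n$ be disjoint sets of arms, let $\mathcal D_0,\dots,\mathcal D_n$ be distributions over instances, and let $h>0$. Suppose that for each $i\ge1$:*

*(a) with probability at least $\frac78$ under $\mathcal D_i$, every valid answer uses an arm of $G_i$;*

*(b) for any procedure of bounded length making at most $h$ comparisons that involve $G_i$, the transcripts under $\mathcal D_i$ and $\mathcal D_0$ are within total variation distance $\frac18$.*

*Consider an algorithm whose answers use at most $n/8$ arms and which is $\frac18$-correct on the supports of $\mathcal D_1,\dots,\mathcal D_n$. On some instance in these supports, $\mathbb P(\tau>nh/16)\ge\frac14$.*

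## 3 IDENTIFICATION OF A SHORTLIST

**Definition 3.1 (Shortlist).** *Let $1\le r\le s$. A list $(a_1,\dots,a_s)$ of arms, with repetitions allowed, is an $(s,r)$-shortlist if every arm defeats fewer than $r$ of its entries.*

A $(1,1)$-shortlist is an $\varepsilon$-Condorcet winner. A $(2,2)$-shortlist is a pair that nobody defeats twice. In a $(100,2)$-shortlist, any opponent defeats at most one entry in a hundred. In general, the uniform lottery on the list loses to any opponent by at most $\varepsilon+\frac{r-1}{2s}$.

Let $w$ be an $\varepsilon$-Condorcet winner and write $\Delta_k:=\Delta(w,k)$. Define
$$H_r:=\Big(\sum_{k\ne w}(\Delta_k+\varepsilon)^{-2r}\Big)^{1/r},\qquad \Phi_r:=H_1+\sum_{k\ne w}\min\big\{(\Delta_k)_+^{-2},H_r\big\},$$
where $0^{-2}=\infty$. If $N$ of the gaps are at most $\varepsilon$, then $\Phi_r\le5H_1+NH_r$. If these $N$ gaps are zero, then also $\Phi_r\ge H_1+NH_r$.

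### 3.1 ALGORITHM AND UPPER BOUND

When $B$ is somewhat larger than $H_r$, the moment $\sum_kx(w,k)^r$ is small. An arm whose moment is large can therefore be dropped. Alg. 1 tests this with the estimator of Horvitz & Thompson (1952), given sampling probabilities $\theta\in(0,1]^K$.

**Algorithm 1** AUDIT$(b,\theta)$

1. Put each $k\in[K]$ in a sample $I$, independently with probability $\theta_k$.
2. Read the loads $x(b,k)$ for $k\in I$, one at a time. If their sum exceeds $128s$, stop and keep $b$.
3. Discard $b$ if $\sum_{k\in I}x(b,k)^r/\theta_k\ge\frac1{2s}$.

By Markov's inequality, an audit rarely discards $w$, whatever $\theta$ is. The difficulty is to choose $\theta$ so that other arms are discarded, since their large loads may sit in a few unknown columns.

Call a list of $s$ arms *rejected* if, in some column, at least $r$ of its entries have load $1$. Let $L:=\lceil\log_2K\rceil+1$ and $\mathcal Z:=\{1,2,4,\dots,2^{L-1}\}$. For a list $u$ of $s-1$ arms, let $y_k(u)$ be the product of the $r-1$ largest values among $x(u_1,k),\dots,x(u_{s-1},k)$. An empty product equals $1$. For $z\in\mathcal Z$ put
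$$\theta_k(u,z):=\min\{1,\,16s\,y_k(u)/z\}.$$

**Lemma 3.2 (A rejected list exposes one of its entries).** *Let $a=(a_1,\dots,a_s)$ be rejected, and let $a_{-i}$ be the list without its $i$-th entry. There are $i\in[s]$ and $z\in\mathcal Z$ such that* AUDIT$(a_i,\theta(a_{-i},z))$ *discards $a_i$ with probability at least $\frac12$.*

The entries of a random list are exchangeable. So if random lists are often rejected, then $s-1$ random arms expose a fraction of order $1/s$ of *all* remaining candidates. Alg. 2 repeats this step. It starts with a knockout tournament, a classical device for noisy selection (Feige et al., 1994), and a filter that removes rows too costly to read.

**Algorithm 2** ATTEMPT$(T,n_0)$

Set $B=T/n_0$, $\lambda=\lambda_{\log_2T}$ and $\mathcal A=[K]$. Abort if $\mathcal A$ becomes empty, or before exceeding $4000s^2\lambda^3T$ comparisons.

1. *Knockout.* While $n:=|\mathcal A|>n_0$, pair the arms of $\mathcal A$ uniformly at random, with one bye if $n$ is odd. Give each pair $\lceil T/n\rceil$ fresh comparisons and remove its empirical loser, breaking ties arbitrarily.
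2. *Filter.* Let $\rho=\min\{1,\lambda/n_0\}$. For each $a\in\mathcal A$, sample each column independently with probability $\rho$ and read the sampled loads. Discard $a$ as soon as their sum exceeds $2\rho n_0$.
3. *Rounds.* Repeat $9sL$ times:
   - Draw $a_1,\dots,a_s$ independently and uniformly from $\mathcal A$, and read their whole rows.
   - If this list is not rejected, **return** it.
   - Otherwise run AUDIT$(b,\theta(a_{-s},z))$ for every $b\in\mathcal A$ and $z\in\mathcal Z$.

The full algorithm, SHORTLIST, takes $T=2^L,2^{L+1},\dots$ in turn. For each $T$ and each $n_0\in\mathcal Z$, it runs ATTEMPT$(T,n_0)$ a total of $\lceil\lambda_{\log_2T}\rceil$ times. It outputs the first list returned. Its only inputs are $K,\varepsilon,\delta,s,r$.

**Theorem 3.3 (Shortlist identification).** *Let $1\le r\le s$, and let $w$ be any $\varepsilon$-Condorcet winner of the instance. There is an absolute constant $C$ such that, with probability at least $1-\delta$,* SHORTLIST *returns an $(s,r)$-shortlist within*
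$$C\,s^4\,\Phi_r\,\Big(\ln\frac K\delta+\ln\ln(3s\Phi_r)\Big)^8$$
*comparisons.*

*Proof idea* (full proof in App. B). Up to logarithms and powers of $s$, the right parameters are $B\approx H_r$ and $T\approx\Phi_r$. The knockout then keeps $w$ and leaves at most $T/B$ candidates. In each round, auditing a candidate costs about $B$, and reading the list costs about $T$. By Lem. 3.2, the candidate set shrinks geometrically until a list is returned.

### 3.2 LOWER BOUND

**Theorem 3.4 (Lower bound for each profile).** *Let $1\le r\le s$. Let $0\le\Delta_1\le\dots\le\Delta_{K-1}\le\frac12$, with at least $4r$ of these numbers at most $\varepsilon$. Consider an algorithm for $(s,r)$-shortlists that is $\frac18$-correct on all instances with a weak Condorcet winner. On some instance having a weak Condorcet winner with exactly these gaps,*
$$\mathbb P\big(\tau>c\,\Phi_r/\ln^2K\big)\ge\tfrac14,$$
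*where $c>0$ is an absolute constant.*

*The instances* (full proof in App. C). Decoy arms copy the winner's row, except that column $k$ is a needle with probability $q_k\approx(\Delta_k+\varepsilon)^{-2}/H_r$. A comparison then carries information about $1/H_r$ in every column. Up to logarithms, this choice also gives $\sum_kq_k^r\approx1$. That is the point at which any $r$ decoys share a needle, so the algorithm has to find the winner.

**Discussion.** Assume a weak Condorcet winner, fix $s$, and let $K>4r$. The worst profile has all gaps equal to zero, and the two theorems give the rate
$$\tilde\Theta\big(K^{1+1/r}/\varepsilon^2\big).$$
For constant $\varepsilon$, with $N$ ties and all other gaps above $\varepsilon$, we have $\Phi_r\asymp K+NK^{1/r}$. Thus a second arm makes up to $\sqrt K$ ties free. For $s=r=\lceil\ln K\rceil$ we have $H_r\le e/\varepsilon^2$, so $\Phi_r=O(H_1)$ and the rate of $\varepsilon$-best-arm identification is restored.

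The case $s=r=1$ answers two questions of Anonymous (2026), up to logarithms. An instance-dependent guarantee needs no knowledge of the winner's slack, and the factor $N$ cannot be lowered to $\varepsilon^2N$. Their upper bound has a smaller logarithmic factor than ours.

## 4 SPARSE LOTTERIES WITHOUT A CONDORCET WINNER

For a distribution $p$ on arms, write $\Delta(p,k)=\sum_ap_a\Delta(a,k)$. Call $p$ an *$\alpha$-von Neumann winner* if $\Delta(p,k)\ge-\alpha$ for every $k$.

Fix integers $m,t\ge1$ and numbers $0\le\alpha<\beta<\frac12$, all known to the learner. In the *sparse lottery problem*, the instance has an $\alpha$-von Neumann winner on at most $m$ arms. The learner must return a $\beta$-von Neumann winner on at most $tm$ arms. Put
$$\eta:=\frac{\beta-\alpha}{\frac12-\alpha}.$$

**Algorithm.** Choose an integer $r$ with $1\le r\le\lceil\eta t\rceil$, and set
$$\zeta:=\Big(\frac12-\alpha\Big)\Big(\eta-\frac{r-1}t\Big)>0.$$
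Let $\hat\Delta$ be the empirical matrix with $\lceil8\zeta^{-2}\ln(4K^2/\delta)\rceil$ comparisons per off-diagonal cell, evaluated only where needed. Say that $k$ *hits* $p$ if $\hat\Delta(p,k)<-\alpha-\zeta/2$. Let $\mathcal N$ be the set of lotteries on at most $m$ arms whose weights are multiples of $1/\lceil2m/\zeta\rceil$.

Alg. 3 is the reweighting method of Clarkson (1995), with a large multiplier as in Assadi et al. (2019). We use it to limit how often each opponent scores a hit.

**Algorithm 3** SPARSELOTTERY

1. Set $\Gamma=3K^{1/r}$, $q=r/(t\Gamma)$, $M=\lceil q^{-1}\ln(2t|\mathcal N|/\delta)\rceil$, and $W_k=1$ for all $k$.
2. For $i=1,\dots,t$:
   - Draw $M$ opponents independently with probabilities proportional to $W$, and evaluate their columns.
   - Choose $p^i\in\mathcal N$ that none of them hits, or any element if there is no such choice.
   - Evaluate the rows in the support of $p^i$. Multiply $W_k$ by $\Gamma$ for every $k$ that hits $p^i$.
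3. Return $\frac1t\sum_ip^i$.

**Theorem 4.1 (Upper bound).** SPARSELOTTERY *is $\delta$-correct for the sparse lottery problem and uses*
$$O\Big(\frac{mt^2}{\zeta^2}\,K^{1+1/r}\ln^2\frac{Kmt}{\zeta\delta}\Big)$$
*comparisons.*

A learner might hope to do better with unequal weights, or by combining parts of many sparse lotteries. Neither improves the exponent.

**Theorem 4.2 (Lower bound).** *Suppose $\eta\le\frac12$. There are $c>0$ and $K_0$, depending only on $m$ and $\eta$, such that the following holds for $K\ge K_0$ and $t\le\ln K$. Every $\frac18$-correct algorithm for the sparse lottery problem has an instance on which*
$$\mathbb P\Big(\tau>c\,K^{1+1/\lceil\eta t\rceil}/\ln K\Big)\ge\tfrac14 .$$

*The instances* (both proofs are in App. D). Arms come in teams of $m$, whose wins and losses cancel when the team is used in full. One team is planted. Each other team has rare needles that beat all its members. Any $\lceil\eta t\rceil$ decoy teams share a needle, and splitting teams loses more from failed cancellation than it gains in diversity.

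**Corollary 4.3.** *Fix $m$, $\delta$ and $\alpha<\beta$ with $\eta\le\frac12$.*

*(i) For fixed $t$, the sparse lottery problem has sample complexity $\tilde\Theta(K^{1+1/\lceil\eta t\rceil})$. For $\alpha=0$ and $\beta=\varepsilon\le\frac14$, the exponent is $1+1/\lceil2\varepsilon t\rceil$.*

*(ii) If $t$ depends on $K$, then $K(\ln K)^{O(1)}$ comparisons suffice if and only if $t=\Omega(\ln K/\ln\ln K)$.*

**Discussion.** Suppose that a weak Condorcet winner exists and we want a win rate of $45\%$ against every opponent. Lotteries on up to $10$ arms cost $K^2$, like a single arm. Lotteries on $11$ to $20$ arms cost $K^{3/2}$, and those on $21$ to $30$ cost $K^{4/3}$, all up to logarithms.

The upper bound never uses skew-symmetry. The same exponents therefore hold for sparse strategies with these guarantees in $K\times K$ zero-sum games with Bernoulli payoffs. The search over $\mathcal N$ takes time exponential in $m$; our bounds count only comparisons.

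## 5 CONCLUSION

The multiplicative cost of ties depends on how many arms the learner may keep. For shortlists of fixed length, a tie costs the $\ell_r$ norm of the winner's certification costs. For sparse lotteries, the exponent of $K$ falls through $2,\frac32,\frac43,\dots$ at explicit support sizes.

We have not optimised the powers of $s$ and of the logarithms. Thm. 3.4 is a worst-case statement among matrices with a given profile, and a particular matrix may be easier. For lotteries, the optimal dependence on the accuracy and on the gaps remains open.

## A PROOFS OF THE TWO TOOLS

**Proof of Lem. 2.1.** By Hoeffding's inequality, $|\hat\Delta_j(a,k)-\Delta(a,k)|>2^{-j-1}$ has probability at most $2e^{-\lambda_j}$. The sum over all pairs and levels is at most $\delta/2$. Assume that no such deviation occurs.

Both claims are clear for $a=k$. For $a\ne k$, a finite price implies $\Delta(a,k)>-\varepsilon$, which is (i). For (ii), let $g=\Delta(a,k)+\varepsilon\in(0,1)$ and take the least $j$ with $2^{-j}<g$. The test passes at this level, and $4^j\le4g^{-2}$. □

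**Proof of Lem. 2.2.** Put $T=nh/16$. Let $E_i$ be the event that at least one of the following occurs:

- more than $h$ of the first $\lfloor T\rfloor$ requested comparisons involve $G_i$;
- the algorithm stops within $T$ comparisons and its answer meets $G_i$.

A comparison involves at most two groups. Hence at most $2T/h+n/8=n/4$ of these events occur in any run, and some $i$ has $\mathbb P_0(E_i)\le\frac14$.

One can decide $E_i$ while performing at most $h$ comparisons involving $G_i$, by halting when one more is requested. So (b) gives $\mathbb P_i(E_i)\le\frac38$. By (a) and correctness, under $\mathcal D_i$ the algorithm stops with an answer meeting $G_i$ with probability at least $\frac34$. Therefore $\mathbb P_i(\tau>T)\ge\frac38$, and the same holds for some instance in the support of $\mathcal D_i$. □

## B PROOF OF THE UPPER BOUND FOR SHORTLISTS

**Proof of Lem. 3.2.** Let $M_k$ be the product of the $r$ largest values among $x(a_1,k),\dots,x(a_s,k)$, and let $Z=\sum_kM_k$. The list is rejected, so $1\le Z\le K$. Choose $z\in\mathcal Z$ with $z\le Z<2z$.

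Assign each column to one entry whose load is largest in that column. Some entry $i$ receives a set $D$ of columns with
$$\mu:=\sum_{k\in D}M_k\ge Z/s.$$
Write $x_k=x(a_i,k)$, $y_k=y_k(a_{-i})$ and $\theta_k=\theta_k(a_{-i},z)$. Then
$$y_kx_k\le M_k\quad\text{for all }k,\qquad y_kx_k=M_k\le x_k^r\quad\text{for }k\in D.\tag{2}$$

The expected sampled load is $\sum_k\theta_kx_k\le16sZ/z<32s$. By Markov's inequality, the audit stops early with probability at most $\frac14$.

By (2), the audit statistic is at least $Y:=\sum_{k\in I\cap D}M_k/\theta_k$, whose mean is $\mu$. Columns with $\theta_k=1$ contribute no variance, so
$$\operatorname{Var}Y\le\sum_{k\in D:\,\theta_k<1}\frac{(y_kx_k)^2}{\theta_k}\le\frac z{16s}\sum_{k\in D}y_kx_k^2\le\frac{z\mu}{16s}\le\frac{\mu^2}{16}.$$
Chebyshev's inequality gives $\mathbb P(Y<\mu/2)\le\frac14$. Since $\mu/2\ge\frac1{2s}$, the arm is discarded with probability at least $\frac12$. □

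**Proof of Thm. 3.3.** Condition on a table of prices satisfying Lem. 2.1. A load below $1$ means a finite price, so every list returned by any attempt is valid. Moreover $H_j\ge1$ for every $j\ge1$, and thus for every cap $B$,
$$\sum_kx(w,k)^j\le\frac{1+(4H_j)^j}{B^j}\le\Big(\frac{5H_j}B\Big)^j.\tag{3}$$

Let $T$ be the least power of two with $T\ge4\cdot10^4s^2L^3\Phi_r$. Since $\Phi_r\ge K-1$, we have $T\ge2^L$. Put $B_0=10^3s^2L^2H_r$, which is at most $T$. Let $n_0$ be the largest element of $\mathcal Z$ with $B=T/n_0\ge B_0$. Then either $n_0\ge K$ or $B<2B_0$. Note also that $2\le L\le\lambda$.

We analyse one run of ATTEMPT$(T,n_0)$, at first ignoring its limit on comparisons.

*(a) The knockout keeps $w$.* If $n_0\ge K$, no match is played. Otherwise, consider a stage with $n>n_0$ arms including $w$. Each other arm meets $w$ with probability at most $1/(n-1)$. Using Hoeffding's inequality, the bound $e^{-2u}\le\min\{1,1/u\}$ and $T/n<B$, the probability of losing $w$ is at most
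$$\frac1{n-1}\sum_{k\ne w}e^{-2(T/n)(\Delta_k)_+^2}\le\frac2T\sum_{k\ne w}\min\{B,(\Delta_k)_+^{-2}\}\le\frac{4000s^2L^2\Phi_r}T\le\frac1{10L}.$$
There are at most $L$ stages, so the total failure probability is at most $0.1$.

*(b) The filter keeps $w$ and removes every row of total load above $4n_0$.* By (3), the total load of $w$ is at most $5H_1/B\le n_0$. If $\rho=1$, the claim holds surely. Otherwise $\rho n_0=\lambda$. By the Chernoff bounds for $[0,1]$-valued variables, $w$ is discarded with probability at most $e^{-\lambda/3}$. A given row of load above $4n_0$ survives with probability at most $e^{-\lambda/2}$. Since $e^{-\lambda}\le e^{-8}/(4K^2)$, the total failure probability is below $0.04$.

*(c) The audits keep $w$.* Given $\theta$, the audit statistic of $w$ has mean $\sum_kx(w,k)^r$. By (3) and $B\ge B_0$, this is at most $1/(200s^2L^2)$. So one audit discards $w$ with probability at most $1/(100sL^2)$. There are at most $9sL^2$ audits of $w$, giving failure probability at most $0.09$.

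*(d) The rounds make progress.* Let $V$ equal $|\mathcal A|$ until a list is returned, and $0$ afterwards. Fix a non-empty $\mathcal A$ at the start of a round. Let $f$ be the probability that the random list is rejected, and let $V'$ be the next value of $V$. Clearly $\mathbb EV'\le f|\mathcal A|$.

Say that a list $u$ of $s-1$ arms *exposes* $b$ if, for some $z\in\mathcal Z$, AUDIT$(b,\theta(u,z))$ discards $b$ with probability at least $\frac12$. This does not depend on the order of $u$. By Lem. 3.2 and exchangeability,
$$\mathbb P(a_{-s}\text{ exposes }a_s)\ge f/s.$$
The arm $a_s$ is uniform on $\mathcal A$ and independent of $a_{-s}$. Hence $a_{-s}$ exposes at least a fraction $f/s$ of $\mathcal A$ in expectation. The value $V'$ is at most the number of arms that would survive if the audits were run whether or not the list is rejected. Therefore
$$\mathbb EV'\le|\mathcal A|\min\Big\{f,\,1-\frac f{2s}\Big\}\le|\mathcal A|\Big(1-\frac1{3s}\Big).$$
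After $9sL$ rounds, $\mathbb P(V\ge1)\le Ke^{-3L}<0.01$. If $w$ is never discarded, then $V=0$ means that a list was returned.

*(e) Cost.* The knockout uses at most $LT$ comparisons. On the event in (b), the total load read is at most
$$n_0(2\lambda+1)+9sL\,(4sn_0+129sLn_0)\le1200s^2\lambda^2n_0.$$
By (1), the attempt uses at most $LT+3600s^2\lambda^3T$ comparisons, so its limit is not reached.

Each run with these parameters thus fails with probability at most $0.24<1/e$, whatever happened in earlier runs. All $\lceil\lambda\rceil$ runs fail with probability at most $e^{-\lambda}\le\delta/2$. Together with Lem. 2.1, the total failure probability is at most $\delta$.

The limits of all attempts with budget at most $T$ sum to $O(s^2\lambda^5T)=O(s^4\lambda^8\Phi_r)$. Finally, $\lambda=O(\ln\frac K\delta+\ln\ln(3s\Phi_r))$. □

## C PROOF OF THE LOWER BOUND FOR SHORTLISTS

We prove Thm. 3.4. Any $r$ entries of an $(s,r)$-shortlist form an $(r,r)$-shortlist, so we may assume $s=r$.

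Put $g_k=\max\{\Delta_k,\varepsilon\}$. In this appendix, $H_j$ and $\Phi_r$ are defined with $g_k$ in place of $\Delta_k+\varepsilon$. This only increases $\Phi_r$, so it suffices to prove the bound in that form. Let $N\ge4r$ be the number of gaps at most $\varepsilon$. Then $K\ge5$ and $H_1\ge N\varepsilon^{-2}$.

Write $\mathrm{kl}$ for the Bernoulli divergence. For a procedure of bounded length, the divergence between its transcripts on two instances is the sum, over pairs, of the expected number of comparisons under the first instance times the pair's $\mathrm{kl}$. This sum is at least $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$ for every event $E$ (Kaufmann et al., 2016, Lem. 1). From $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ we get
$$\mathrm{kl}(\tfrac12+d,\tfrac12-\varepsilon)\le22g_k^2\quad\text{for }0\le d\le\Delta_k.\tag{4}$$

**Step 1: the term $H_1$.** Let $w$ have the prescribed gaps, and let all other pairs tie. Suppose $\mathbb P(\tau\le T)>\frac34$, and truncate the algorithm at $T$ comparisons. At most $2r$ arms are returned with probability at least $\frac12$. For any other arm $k\ne w$, the event
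$$E_k=\{\tau\le T\text{ and }k\text{ is not returned}\}$$
has probability above $\frac14$.

Change the instance so that $k$ beats every other arm by exactly $\varepsilon$. Now $k$ is a Condorcet winner and belongs to every valid list, so $E_k$ has probability at most $\frac18$. Let $n_k$ count the comparisons involving $k$. By (4),
$$22g_k^2\,\mathbb E n_k\ge\mathrm{kl}(\tfrac14,\tfrac18)>\tfrac1{20}.$$
We have $\sum_kn_k\le2T$, and the excluded arms contribute at most $2r\varepsilon^{-2}\le H_1/2$ to $H_1$. Hence $T\ge H_1/1760$. In particular, $\mathbb P(\tau>H_1/2000)\ge\frac14$.

**Step 2: reduction to one scale.** The numbers $u_k=\min\{\Delta_k^{-2},H_r\}$ are non-increasing, and $\sum_{k>N}u_k\le H_1$. Choose $n\le N/2$ maximising $nu_n$. Then
$$\Phi_r\le2H_1+3\sum_{k\le N/2}u_k\le2H_1+3(1+\ln K)\,nu_n.$$
Put $\Lambda=8\ln K$. It remains to prove a lower bound of order $nu_n/\Lambda$. Step 1 already gives it in two cases.

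- If $n<8r$, use $H_r^r\le\varepsilon^{-2(r-1)}H_1\le(4r)^{1-r}H_1^r\le(H_1/r)^r$. This gives $nu_n\le8rH_r\le8H_1$.
- If $H_r<2\Lambda\varepsilon^{-2}$, then $nu_n\le2\Lambda H_1$.

So assume $n\ge8r$ and $H_r\ge2\Lambda\varepsilon^{-2}$. Then $q_k:=\Lambda g_k^{-2}/H_r\le\frac12$ for all $k$.

**Step 3: the instances.** There are $n$ candidates, and $K-n$ fillers indexed by $k=n,\dots,K-1$. Under $\mathcal D_0$, all random choices below are independent.

- Candidates tie with each other.
- In each pair of fillers, a fair coin decides which one wins by $\varepsilon$. As in Erdős (1963), this prevents a few fillers from dominating the rest.
- For a candidate $a$ and a filler $k$, the cell is a needle with probability $q_k$, meaning $\Delta(a,k)=-\varepsilon$. Otherwise $\Delta(a,k)=\Delta_k$.

Under $\mathcal D_i$, candidate $i$ has no needles and beats the other candidates by $\Delta_1,\dots,\Delta_{n-1}$. Everything else is unchanged. Candidate $i$ is then a weak Condorcet winner with the prescribed gaps. We apply Lem. 2.2 with $G_i=\{i\}$.

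*Condition (a).* Since $n\le N/2$, the fillers carry at least half of $H_r^r$. Hence $\sum_{k\ge n}q_k^r\ge\Lambda^r/2\ge4r\ln K$.

Fix a list of $r$ arms that omits $i$. Each filler $k$ outside the list defeats all its entries with probability at least $q_k^r$, independently over $k$. The fillers inside the list account for at most $r2^{-r}\le1$ of $\sum_kq_k^r$. So the list is valid with probability at most $eK^{-4r}$. A union bound over at most $K^r$ lists gives $eK^{-3r}<\frac18$.

*Condition (b).* Couple $\mathcal D_i$ and $\mathcal D_0$ so that all pairs not involving $i$ agree. By convexity, the divergence from $\mathcal D_i$ to $\mathcal D_0$ is at most the average divergence between the coupled instances. The run under $\mathcal D_i$ is independent of the needles that row $i$ has under $\mathcal D_0$.

By (4), a comparison of $i$ with filler $k$ therefore contributes at most $22q_kg_k^2=22\Lambda/H_r$ on average. A comparison of $i$ with a candidate contributes at most $4\Delta_n^2$. Both are at most $22\Lambda/u_n$. With $h=u_n/(704\Lambda)$, the divergence is at most $\frac1{32}$, and Pinsker's inequality gives (b).

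Lem. 2.2 now gives a lower bound of order $nu_n/\Lambda$, as required. □

## D PROOFS FOR SPARSE LOTTERIES

**Proof of Thm. 4.1.** By Hoeffding's inequality, with probability at least $1-\delta/2$ every entry of $\hat\Delta$ is within $\zeta/4$ of the truth. Condition on such a matrix.

Round the weights of the promised lottery up or down to obtain an element of $\mathcal N$. This moves it by at most $\zeta/2$ in $\ell_1$, and changes each payoff by at most $\zeta/4$. No opponent hits the rounded lottery, so a choice of $p^i$ that avoids all sampled hits always exists.

In a given step, consider a lottery that is hit by more than a fraction $q$ of the weight. It escapes the sample with probability at most $e^{-qM}$. By a union bound, with probability at least $1-\delta/2$ every $p^i$ is hit by at most a fraction $q$ of the current weight. The final total weight is then at most
$$K(1+q\Gamma)^t\le Ke^r<\Gamma^r.$$
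So every opponent hits at most $r-1$ of the $t$ lotteries.

If $k$ does not hit $p^i$, then $\Delta(p^i,k)\ge-\alpha-\zeta$. In all cases $\Delta(p^i,k)\ge-\frac12$. The average lottery therefore loses to $k$ by at most
$$\alpha+\zeta+\frac{r-1}t\Big(\frac12-\alpha\Big)=\beta.$$
It uses at most $tm$ arms. The algorithm evaluates at most $t(M+m)K$ cells, and $|\mathcal N|\le\big(K(\lceil2m/\zeta\rceil+1)\big)^m$. This gives the stated cost. □

**Proof of Thm. 4.2.** Put $s=tm$, $r=\lceil\eta t\rceil$ and $n=\lfloor K/(2m)\rfloor$. Choose $K_0$ so that $n\ge8s$ and $s\le K/4$ whenever $t\le\ln K$. Let
$$q=C_0K^{-1/r}\ln K,$$
where $C_0$ depends only on $m,\eta$ and is chosen below.

If $q>1$, a lower bound of order $K$ suffices. Let all arms tie under $\mathcal D_0$. Under $\mathcal D_i$, let arm $i$ beat all others surely. Lem. 2.2, with $K$ singleton groups and $h=\frac12$, gives the bound $K/32$. From now on assume $q\le1$.

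**Step 1: the instances.** Form $n$ teams $G_1,\dots,G_n$ of $m$ arms. The remaining arms, at least $K/2$ of them, are fillers. A *pattern* is a vector in $\{0,1,2\}^m$ with $\lfloor m/2\rfloor$ zeros, $\lfloor m/2\rfloor$ twos, and a single one if $m$ is odd. Its entries average to $1$.

Under $\mathcal D_0$, all random choices below are independent.

- Any two arms that belong to teams tie.
- In each pair of fillers, a fair coin decides which one wins surely.
- Each pair of a team and a filler receives a uniform pattern $v$, and is a needle with probability $q$. On a needle, every member loses surely to the filler. Otherwise member $a$ wins with probability $(1-q)(\frac12-\alpha)v_a$.

Under $\mathcal D_i$, team $i$ has no needles, and its members beat fillers with probability $(\frac12-\alpha)v_a$. The uniform lottery on $G_i$ is then an $\alpha$-von Neumann winner.

A comparison between $G_i$ and a filler under $\mathcal D_0$ can be generated from the one under $\mathcal D_i$. Overwrite it by a loss if the pair is a needle, or if a fresh coin of bias $q$ comes up. The run under $\mathcal D_i$ is independent of these needles and coins. With at most $h$ comparisons involving $G_i$, the two runs therefore differ with probability at most $2qh$. Condition (b) of Lem. 2.2 holds with $h=1/(16q)$.

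**Step 2: every configuration occurs.** A *request* consists of a non-empty set $S$ of at most $s$ arms outside $G_i$, a set $R$ of at most $r$ teams meeting $S$, and a pattern for each team meeting $S$. A filler outside $S$ *fulfils* the request if it beats all fillers in $S$, is a needle for every team in $R$, and has the requested patterns.

Put $A=2\cdot3^m$. There are at most $(AK)^s$ requests. For each of them, at least $K/4$ fillers lie outside $S$. Each of these fulfils it with probability at least $A^{-s}q^r$, independently. Since $s\le mr/\eta$, a large enough $C_0$ gives
$$KA^{-s}q^r\ge\big(C_0A^{-m/\eta}\ln K\big)^r\ge r\,C_0A^{-m/\eta}\ln K\ge4s\ln(AK)+12.$$
By a union bound, all requests are fulfilled with probability at least $1-e^{-3}>\frac78$. Assume this from now on.

**Step 3: a lottery that avoids $G_i$ is invalid.** Let $p$ have support $S$ of size at most $s$, disjoint from $G_i$. For each team $l$ meeting $S$, let $\mu_l$ be its mass, let $j_l=|S\cap G_l|$, and put
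$$y_l=\min_v\sum_{a\in G_l}p_av_a,$$
where the minimum is over patterns.

The $j$ smallest entries of a pattern have average $(2j-m)_+/j\le j/m$. Placing the $j_l$ smallest entries on $S\cap G_l$ in random order shows that $y_l\le\mu_lj_l/m$. Since $\sum_l\mu_l\le1$ and $\sum_lj_l\le tm$, the Cauchy–Schwarz inequality gives
$$\sum_ly_l\le1,\qquad\sum_l\sqrt{y_l}\le\sqrt t.\tag{5}$$

Let $R$ consist of the $r$ teams with the largest $y_l$, or of all teams meeting $S$ if there are at most $r$. We claim that
$$Y:=\sum_{l\notin R}y_l\le1-\eta.$$
This is clear if at most $r$ teams meet $S$. Otherwise let $y=\min_{l\in R}y_l$. By (5),
$$Y\le1-ry\qquad\text{and}\qquad Y\le\sqrt y\,\big(\sqrt t-r\sqrt y\big).$$
If $y\ge1/t$, the first bound gives $Y\le1-r/t\le1-\eta$. If $y<1/t$, put $u=\sqrt{ty}<1$. The second bound gives $Y\le u-\eta u^2$. This function increases on $[0,1]$ because $\eta\le\frac12$, so again $Y\le1-\eta$.

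Take a filler that fulfils the request made of $S$, $R$ and the minimising patterns. The lottery $p$ beats it with probability
$$(1-q)\Big(\frac12-\alpha\Big)Y<\Big(\frac12-\alpha\Big)(1-\eta)=\frac12-\beta.$$
So $p$ is invalid, which proves condition (a). Lem. 2.2 gives the lower bound $n/(256q)\ge cK^{1+1/r}/\ln K$. □

**Proof of Cor. 4.3.** For (i), combine Thm. 4.1 at $r=\lceil\eta t\rceil$ with Thm. 4.2.

For sufficiency in (ii), apply Thm. 4.1 with $t'=\min\{t,\lceil\ln K\rceil\}$ and $r=\lceil\eta t'/2\rceil$. Then $\zeta\ge(\beta-\alpha)/2$ and $K^{1/r}=(\ln K)^{O(1)}$.

For necessity, either $t>\ln K$, or Thm. 4.2 forces $K^{1/\lceil\eta t\rceil}\le(\ln K)^{O(1)}$. In both cases $t=\Omega(\ln K/\ln\ln K)$. □
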